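# No Universal Polynomial Rate for Density Estimation on Planar Markov Fields

Claude

*Autonomous unpublished manuscript*

For every $\varepsilon>0$ we exhibit a compact two-parameter family of stationary Markov fields on $Z^2$ over which no estimator of the marginal density at a point, based on a square of $n$ sites, has error uniformly of smaller order than $n^{-\varepsilon}$. The fields take values in $[0,1]$, have analytic nearest neighbor potentials, and have trivial tail. The interaction strength depends on $\varepsilon$ but not on $n$. We then study the $k$-NN estimators of Tran and Yakowitz for Gibbs fields with values in a cube and a bounded, finite-range, Hölder potential, at interior points and with $k$ in the usual undersmoothing range. For stationary fields we give a necessary and sufficient condition for their normal limit. Their ratio estimator of the conditional density is shown to be asymptotically normal with no mixing or stationarity, although its numerator and denominator are both subject to the lower bound.

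*Key words and phrases:* Markov random field, nearest neighbor estimator, minimax lower bound, plane rotator.

## 1. INTRODUCTION

Tran and Yakowitz [19] proved that the $k$-NN density estimator of a stationary random field is asymptotically normal if the field mixes fast enough. Their leading application is to Markov models of images. There they propose to estimate the conditional density of a pixel, given its neighbors, by a ratio of two $k$-NN estimators. A Markov model is specified through its potential, however, and its mixing rate is seldom known. We ask how much of their theory survives when the mixing rate is replaced by the Markov property and smoothness of the potential.

Points of $Z^N$ are called sites, and distances between them are taken in the maximum norm $|\cdot|$. A field $\{X_{\mathbf i}\}$ with values in $[0,1]^d$ is observed on $I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$, which has $\hat n=n_1\cdots n_N$ sites. The ratios $n_j/n_l$ are bounded by a fixed constant, and limits are taken as $\min n_l\to\infty$. Positive constants $c,C$ may change from line to line.

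Fix a window $W$ of $m$ sites and put $Y_{\mathbf i}=(X_{\mathbf i+\mathbf j})_{\mathbf j\in W}$. Let $J=\{\mathbf i:W+\mathbf i\subset I_{\mathbf n}\}$ and $n=\operatorname{Card}J$, so that $n/\hat n\to1$. The $k$-NN estimator is

$$g_{\mathbf n}(y)=\frac{k}{n\,\mathrm{Vol}_{\mathbf n}(y)},\tag{1.1}$$

where $\mathrm{Vol}_{\mathbf n}(y)$ is the volume of the smallest closed Euclidean ball about $y$ containing $k$ of the $Y_{\mathbf i}$, $\mathbf i\in J$. For a stationary field it estimates the density $g$ of $Y_{\mathbf 0}$. When $W=\{\mathbf 0\}$ we write $f_{\mathbf n}(x)$ and $f(x)$.

Later work has weakened the mixing rate. The planar example in [19] needs coefficients $O(t^{-\nu})$ with $\nu>65/2$. For kernel estimators, El Machkouri [7] needs only $\sum t^{2N-1}\alpha_{1,\infty}(t)<\infty$, where $\alpha_{1,\infty}(t)$ is the strong mixing coefficient between one site and all sites at distance at least $t$. Levina and Bickel [15] prove consistency of conditional distribution estimates for textures, again under a mixing rate. With independent copies of a finite Markov field, the attainable exponent is governed by the clique size (Vandermeulen, Tai and Aragam [20]).

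Slow convergence of density estimators is known for long memory linear processes; see Hall and Hart [14] and Wu and Mielniczuk [22]. As in [22], we center the estimator at an average of conditional densities. For parametric Gibbs models, Guyon and Künsch [13] and Comets and Janžura [4] showed that conditional centering can replace mixing. We extend their idea to shrinking balls of random radius.

Our main result, Theorem 3.1, is a lower bound for all estimators. It shows that in the plane no positive exponent of uniform convergence is valid for all interaction strengths. This remains so when the potential is analytic, has range one, and is known up to two parameters, and every field in the family satisfies $\alpha_{1,\infty}(t)\to0$. The family is the plane rotator in a weak external field. We combine the entropy form of the Mermin–Wagner argument (Fröhlich and Pfister [8]) with the correlation bound of Fröhlich and Spencer [9]. We know of no earlier lower bound of this kind for Markov fields with bounded potentials.

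The other results concern bounded, finite-range Hölder potentials and undersmoothing values of $k$ (Assumptions 1 and 2). Theorem 4.1 says exactly when the normal limit of [19] holds for a stationary field. Theorem 4.2 turns this into an exact condition on $k$ for the rotator without external field. Theorem 5.1 shows that the ratio estimator needs no mixing. We do not determine the minimax exponent for a fixed interaction strength.

## 2. PRELIMINARIES

A potential is a family of functions $U_A$ on $([0,1]^d)^A$, indexed by finite sets of sites. A field is *Gibbs* for $U$ if, for every finite $S$, the conditional density of $X_S$ given all other sites is proportional to $\exp\sum_{A\cap S\ne\emptyset}U_A$.

The following inequality is due to Ginibre [11] and, with the phases $\phi_r$, to Messager, Miracle-Solé and Pfister [17].

**LEMMA 2.1.** *Let $\Lambda$ be finite. Let $E$ and $E'$ denote expectations on $(R/2\pi Z)^\Lambda$ under the densities proportional to*

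$$\exp\sum_rJ_r\cos(a_r\cdot\theta)\qquad\text{and}\qquad\exp\sum_rJ_r'\cos(a_r\cdot\theta-\phi_r).$$

*Here the sums are finite, $a_r\in Z^\Lambda$, and $0\le J_r'\le J_r$. Then $|E'e^{ib\cdot\theta}|\le E\cos(b\cdot\theta)$ for all $b\in Z^\Lambda$.*

The *plane rotator* has $N=2$, $d=1$ and $\theta_{\mathbf i}=2\pi X_{\mathbf i}$. Its potential is

$$U_{\{\mathbf i,\mathbf j\}}=\beta\cos(\theta_{\mathbf i}-\theta_{\mathbf j}),\qquad U_{\{\mathbf i\}}=h\cos(\theta_{\mathbf i}-\omega),\tag{2.1}$$

where $\mathbf i,\mathbf j$ are horizontal or vertical neighbors. We fix $\beta>0$ and regard $h\in[0,1]$ and $\omega\in[0,2\pi]$ as parameters.

**LEMMA 2.2.** *For $\omega=0$, the conditional laws on finite sets $\Lambda$ with $\theta=0$ outside converge, as $\Lambda\uparrow Z^2$, to a Gibbs law $P_h$. It is invariant under the translations and symmetries of the lattice and under $\theta\mapsto-\theta$. It satisfies $E_h\cos(b\cdot\theta)\ge0$ for every finitely supported integer vector $b$. Its tail is trivial, and $\alpha_{1,\infty}(t)\to0$.*

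Let $P_{h,\omega}$ be the image of $P_h$ when $\omega$ is added to every angle. It is a Gibbs law for (2.1). Define

$$\sigma_{\mathbf n}^2=E_0\Big|\frac1{\hat n}\sum_{\mathbf j\in I_{\mathbf n}}e^{i\theta_{\mathbf j}}\Big|^2=\frac1{\hat n^2}\sum_{\mathbf i,\mathbf j\in I_{\mathbf n}}E_0\cos(\theta_{\mathbf i}-\theta_{\mathbf j})\ \ge\ \frac1{\hat n}.\tag{2.2}$$

We quote three known facts. The lower bound uses only the first.

**LEMMA 2.3.** (i) (Fröhlich and Spencer [9]) *For all large $\beta$ there are $c_\beta>0$ and $\eta(\beta)>0$, with $\eta(\beta)\to0$ as $\beta\to\infty$, such that*

$$E_0\cos(\theta_{\mathbf i}-\theta_{\mathbf j})\ge c_\beta(1+|\mathbf i-\mathbf j|)^{-\eta(\beta)}.$$

*Consequently $\sigma_{\mathbf n}\ge c\,\hat n^{-\eta(\beta)/4}$.*

(ii) ([3, 17]) *$P_0$ is the only stationary Gibbs law for $h=0$. In particular, it is invariant under rotations of the circle and is the limit of the finite-volume laws with free boundary.*

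(iii) (The Lee–Yang property [5] with Newman's inequality [18]) *If $B$ is finite and $M=\sum_{\mathbf j\in B}\cos\theta_{\mathbf j}$, then $EM^4\le3(EM^2)^2$ under the free boundary laws with $h=0$, and hence under $P_0$.*

We return to general $N$ and $d$.

*Assumption* 1. The field is Gibbs for a translation invariant potential such that $U_A=0$ when $\operatorname{diam}A>R$, $|U_A|\le K$, and $|U_A(u)-U_A(u')|\le K\|u-u'\|^\rho$. Here $R$, $K$ and $\rho\in(0,1]$ are fixed.

*Assumption* 2. The point $y$ is fixed in $(0,1)^{md}$, $k\to\infty$, and $k=o(n^{2\rho/(2\rho+md)})$.

The range of $k$ is that of [19]. Assumption 1 does not require the field to be stationary. For fixed $\beta$, all the $P_{h,\omega}$ satisfy it with $R=\rho=1$ and the same $K$.

Let $\mathcal F_{\mathbf i}$ be generated by the sites outside $W+\mathbf i$, and let $\gamma_{\mathbf i}$ be the conditional density of $Y_{\mathbf i}$ given $\mathcal F_{\mathbf i}$. Under Assumption 1 it depends only on sites within distance $R$ of $W+\mathbf i$, and

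$$c\le\gamma_{\mathbf i}(u)\le C,\qquad|\gamma_{\mathbf i}(u)-\gamma_{\mathbf i}(u')|\le C\|u-u'\|^\rho.\tag{2.3}$$

For a stationary field we always use the continuous version $g=E\gamma_{\mathbf 0}$. Put

$$G_{\mathbf n}=\frac1n\sum_{\mathbf i\in J}\gamma_{\mathbf i}(y),\qquad A_{\mathbf n}=k^{1/2}\Big(\frac{g_{\mathbf n}(y)}{G_{\mathbf n}}-1\Big).$$

Fix also a nonempty proper subset $W'$ of $W$, and let $Y'_{\mathbf i}$ and $y'$ be the corresponding subvectors. Let $\gamma'_{\mathbf i}$ be the conditional density of $Y'_{\mathbf i}$ given the *same* $\sigma$-field $\mathcal F_{\mathbf i}$. It is a marginal of $\gamma_{\mathbf i}$, so it satisfies (2.3). Define $g'_{\mathbf n}(y')$, $G'_{\mathbf n}$ and $A'_{\mathbf n}$ from these objects, with the same $J$ and $k$. If $m=1$, all primed terms are omitted.

**THEOREM 2.1.** *Suppose Assumptions 1 and 2 hold; the field and its potential may vary with $\mathbf n$. Let $\psi_{\mathbf n}$ be complex functions bounded by 1, with Lipschitz constants $O(k^{1/2})$. Then, for all real $\lambda,\lambda'$,*

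$$E\Big[\psi_{\mathbf n}(G_{\mathbf n})\Big\{e^{i\lambda A_{\mathbf n}+i\lambda'A'_{\mathbf n}}-e^{-(\lambda^2+\lambda'^2)/2}\Big\}\Big]\to0.$$

The Appendix contains the proofs of Lemmas 2.1 and 2.2 and of Theorem 2.1.

## 3. A LOWER BOUND FOR ALL ESTIMATORS

Let $g_{h,\omega}$ be the density of $Y_{\mathbf 0}$ under $P_{h,\omega}$.

**THEOREM 3.1.** *There is $c>0$, depending only on the bound on the ratios $n_j/n_l$, with the following property. Let $\beta>0$, let $W\subset Z^2$ be any window, and let $y=(x,\dots,x)$ with $x\in[0,1]$. For every $\mathbf n$ and every estimator $T$ based on $I_{\mathbf n}$,*

$$\sup_{0\le h\le\hat n^{-1/2},\ \omega}P_{h,\omega}\Big\{|T-g_{h,\omega}(y)|\ge\frac{c\,\sigma_{\mathbf n}}{(1+\beta)^{1/2}}\Big\}\ge\frac13.\tag{3.1}$$

*In particular, for every $\varepsilon>0$ and every sufficiently large fixed $\beta$,*

$$\liminf_{\mathbf n}\ \inf_T\ \sup_{0\le h\le1,\ \omega}P_{h,\omega}\{|T-g_{h,\omega}(y)|\ge\hat n^{-\varepsilon}\}\ge\frac13.\tag{3.2}$$

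*Proof.* We choose an external field that is strong enough to move the density, but so weak that its direction is poorly determined by the sample. Let

$$h=(\hat n\sigma_{\mathbf n})^{-1},\qquad\mu=E_h\cos\theta_{\mathbf 0}.$$

By (2.2), $h\le\hat n^{-1/2}$.

*Step 1: the response to the external field.* Put $M=\sum_{\mathbf j\in I_{\mathbf n}}\cos\theta_{\mathbf j}$. Products of cosines are nonnegative combinations of the functions $\cos(b\cdot\theta)$. Lemma 2.2 therefore shows that all moments of $M$ under $P_0$ are nonnegative and that $E_0M^2\ge\hat n^2\sigma_{\mathbf n}^2/2$. Hence

$$E_0e^{hM}\ge1+\tfrac12h^2E_0M^2\ge\tfrac54.$$

By Lemma 2.1, removing the external field outside $I_{\mathbf n}$ cannot increase the mean of any $\cos\theta_{\mathbf j}$. Apply this in finite volume and pass to the limit. Convexity of $s\mapsto\log E_0e^{sM}$ then gives

$$\hat n\mu\ \ge\ \frac{E_0Me^{hM}}{E_0e^{hM}}\ \ge\ \frac{\log E_0e^{hM}}h\ \ge\ \frac1{5h}.$$

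Thus

$$\mu\ge\sigma_{\mathbf n}/5.\tag{3.3}$$

*Step 2: the information about its direction.* Let $L=\max(n_1,n_2)$ and $0<\tau\le1$, and put

$$a_{\mathbf j}=\tau\min\{1,(2-|\mathbf j|/L)_+\}.$$

Let $Q$ be the law of $\theta+a$ when $\theta$ has law $P_h$. Since $a=\tau$ on $I_{\mathbf n}$, the laws $Q$ and $P_{h,\tau}$ agree on $I_{\mathbf n}$.

Let $H(\theta)$ be the sum of those terms of (2.1), with $\omega=0$, that meet the finite support of $a$. By the Gibbs property, $dQ/dP_h=\exp\{H(\theta-a)-H(\theta)\}$. The Kullback–Leibler divergence of $Q$ from $P_h$ is therefore $E_h[H(\theta)-H(\theta+a)]$. Expand the cosines. The sine terms have mean zero by the symmetry $\theta\mapsto-\theta$, so the divergence equals

$$\beta\sum_{\text{edges}}E_h\cos(\theta_{\mathbf i}-\theta_{\mathbf j})\,\{1-\cos(a_{\mathbf i}-a_{\mathbf j})\}+h\mu\sum_{\mathbf j}(1-\cos a_{\mathbf j}).$$

Each sum has at most $CL^2$ nonzero terms. Also $L^2\le C\hat n$, and $|a_{\mathbf i}-a_{\mathbf j}|\le\tau/L$ on edges. By (3.3), the divergence is at most

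$$C\tau^2(\beta+h\mu\hat n)\le C_1\tau^2(1+\beta)\mu/\sigma_{\mathbf n},$$

where we may take $C_1\ge2$. Choose

$$\tau^2=\frac{2\sigma_{\mathbf n}}{9C_1(1+\beta)\mu},\tag{3.4}$$

which is less than 1 by (3.3). The divergence is then at most $2/9$. By Pinsker's inequality, the restrictions of $P_{h,0}$ and $P_{h,\tau}$ to $I_{\mathbf n}$ are within $1/3$ in total variation. After a rotation, the same holds for $P_{h,\omega}$ and $P_{h,\omega+\tau}$, for every $\omega$.

*Step 3: the separation of the densities.* The density $g_{h,0}=E_h\gamma_{\mathbf 0}$ is smooth on the torus, so its Fourier series converges absolutely. Therefore $g_{h,\omega}(y)=q(2\pi x-\omega)$, where

$$q(t)=\sum_{b\in Z^W}E_h\cos(b\cdot\theta)\,\exp\Big(it\sum_{\mathbf j\in W}b_{\mathbf j}\Big).$$

All the coefficients are nonnegative, so the coefficient of $e^{it}$ in $q$ is at least $\mu$. The corresponding coefficient of $q(t)-q(t-\tau)$ has modulus at least $\mu|1-e^{-i\tau}|\ge\mu\tau/2$. Hence, by (3.3) and (3.4), there is an $\omega$ with

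$$|g_{h,\omega}(y)-g_{h,\omega+\tau}(y)|\ge\frac{\mu\tau}2\ge\frac{2c\,\sigma_{\mathbf n}}{(1+\beta)^{1/2}}.$$

An estimator cannot be strictly within half this distance of both values. By Step 2, its two error probabilities add up to at least $2/3$. This proves (3.1). For (3.2), take $\beta$ so large that $\eta(\beta)<4\varepsilon$ and use Lemma 2.3(i). ∎

Nothing similar happens for $N=1$. There a field satisfying Assumption 1 is a Markov chain of order $R$ obeying Doeblin's condition. So $G_{\mathbf n}-g(y)=O_P(n^{-1/2})$, and by Theorem 2.1 the error of (1.1) is $O_P(k^{-1/2})$ uniformly, for every fixed $K$.

For $N\ge3$, if only ergodicity is required, a simpler construction rules out even uniform consistency.

**PROPOSITION 3.1.** *Let $N\ge3$ and $d=1$. There are an analytic nearest neighbor potential, a point $x\in(0,1)$ and $c>0$ such that $\sup P\{|T-f(x)|\ge c\}\ge1/3$ for every $\mathbf n$ and every estimator $T$. The supremum is over the stationary ergodic Gibbs laws of this potential.*

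*Proof.* Take $U_{\{\mathbf i,\mathbf j\}}=\beta(2X_{\mathbf i}-1)(2X_{\mathbf j}-1)$ for neighbors in the first two coordinate directions only. By Griffiths [12], for large $\beta$ the planar model has a stationary Gibbs law $Q^+$ with $E(2X_{\mathbf 0}-1)>0$. Let $Q^-$ be its image under $X\mapsto1-X$. Their marginal densities satisfy $|f^+(x)-f^-(x)|=4c>0$ at some $x\in(0,1)$.

Let $P^\pm$ make the planar layers independent with law $Q^\pm$. Let $P^\delta$ make them conditionally independent with laws $Q^+$ or $Q^-$, the sign following a stationary symmetric Markov chain in the third coordinate with switching probability $\delta\in(0,1)$. These laws are stationary and Gibbs. They are ergodic because the shift in the third direction is mixing.

The marginal density of $P^\delta$ is $(f^++f^-)/2$. On $I_{\mathbf n}$, $P^\delta$ is within $\delta n_3$ of $(P^++P^-)/2$ in total variation. If $T$ has error less than $c$ with probability at least $2/3$ under both $P^+$ and $P^-$, then under $P^\delta$ its error exceeds $c$ with probability at least $2/3-\delta n_3$. Take $\delta=1/(3n_3)$. ∎

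Unlike the fields of Theorem 3.1, the laws $P^\delta$ have nontrivial tails.

## 4. ASYMPTOTIC NORMALITY OF $g_{\mathbf n}$

**THEOREM 4.1.** *Let a fixed stationary field satisfy Assumption 1, and let Assumption 2 hold. Put $D_{\mathbf n}=k^{1/2}(G_{\mathbf n}-g(y))$. Then*

$$k^{1/2}(g_{\mathbf n}(y)-g(y))\xrightarrow{\mathscr L}N(0,g^2(y))\tag{4.1}$$

*if and only if $D_{\mathbf n}\to0$ in probability. The left side of (4.1) is tight if and only if $D_{\mathbf n}$ is tight.*

*Proof.* The left side equals $G_{\mathbf n}A_{\mathbf n}+D_{\mathbf n}$. Here $G_{\mathbf n}$ is bounded, and $A_{\mathbf n}$ is asymptotically standard normal by Theorem 2.1. This gives sufficiency and the statement on tightness.

If (4.1) holds, then $D_{\mathbf n}$ is tight, so $G_{\mathbf n}\to g(y)$ in probability. Theorem 2.1 with $\psi_{\mathbf n}(u)=\exp\{isk^{1/2}(u-g(y))\}$ yields

$$Ee^{is(G_{\mathbf n}A_{\mathbf n}+D_{\mathbf n})}=e^{-s^2g^2(y)/2}\,Ee^{isD_{\mathbf n}}+o(1).$$

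Thus $Ee^{isD_{\mathbf n}}\to1$ for every $s$. ∎

**EXAMPLE 4.1.** Suppose in addition that the strong mixing coefficients between sets of any fixed size at distance $t$ are $O(t^{-\nu})$, with $\nu=2\rho N/(2\rho+md)$. Then

$$|\operatorname{Cov}(\gamma_{\mathbf i}(y),\gamma_{\mathbf j}(y))|\le C(1+|\mathbf i-\mathbf j|)^{-\nu},$$

and $ED_{\mathbf n}^2\le Ckn^{-\nu/N}\to0$. So (4.1) holds throughout the range of Assumption 2. For $N=2$ and $m=d=\rho=1$, the exponent $\nu=4/3$ suffices for these Gibbs fields.

Theorem 3.1 concerns uniformity over a family. The next result shows that the $k$-NN limit theorem also fails for a single field, and locates the point of failure.

**THEOREM 4.2.** *Let the field be the rotator $P_0$ with any fixed $\beta>0$, so that $f\equiv1$. Let $x\in(0,1)$, $k\to\infty$ and $k=o(n^{2/3})$. Then*

$$k^{1/2}(f_{\mathbf n}(x)-1)\xrightarrow{\mathscr L}N(0,1)\quad\text{if and only if}\quad k\sigma_{\mathbf n}^2\to0.$$

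*If $k\sigma_{\mathbf n}^2\to\infty$, the sequence $k^{1/2}(f_{\mathbf n}(x)-1)$ is not tight. Given $\varepsilon>0$, for all sufficiently large $\beta$ this occurs whenever $k\ge n^\varepsilon$.*

*Proof.* Here $n=\hat n$. Write $G_{\mathbf n}(x)$ to show the dependence on $x$. Let $s(x)$ be the unit vector of angle $2\pi x$, and let $S_{\mathbf j}=s(X_{\mathbf j})$. Then $\gamma_{\mathbf i}(x)$ is proportional to $\exp\{\beta s(x)\cdot\sum S_{\mathbf j}\}$, the sum being over the four neighbors of $\mathbf i$. We claim that

$$\sigma_{\mathbf n}-Cn^{-1/2}\le\|G_{\mathbf n}(x)-1\|_2\le\|G_{\mathbf n}(x)-1\|_4\le C\sigma_{\mathbf n}.\tag{4.2}$$

For the lower bound, note that

$$\int_0^1(G_{\mathbf n}(u)-1)e^{2\pi iu}\,du=\frac1n\sum_{\mathbf j\in I_{\mathbf n}}E_0(e^{i\theta_{\mathbf j}}\mid\mathcal F_{\mathbf j}).$$

The variables $e^{i\theta_{\mathbf j}}-E_0(e^{i\theta_{\mathbf j}}\mid\mathcal F_{\mathbf j})$ are bounded, and they are orthogonal at distinct nonadjacent sites. So the right side has $L^2$ norm at least $\sigma_{\mathbf n}-Cn^{-1/2}$. By rotation invariance, the law of $G_{\mathbf n}(u)$ does not depend on $u$. Minkowski's inequality now gives the lower bound.

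For the upper bound we use the embedded Ising model of Wolff [21]. Fix $u$ with $s(u)\ne s(x)$, and let $e$ be the unit vector along $s(x)-s(u)$. The reflection $S\mapsto S-2(S\cdot e)e$ exchanges $s(x)$ and $s(u)$. Hence $\Delta=G_{\mathbf n}(x)-G_{\mathbf n}(u)$ changes sign when all the $S_{\mathbf j}$ are reflected. Moreover, $\Delta$ depends only on the $S_{\mathbf j}$ with $\mathbf j$ in a union $B$ of four translates of $I_{\mathbf n}$, and it is $(C/n)$-Lipschitz in each of them.

Work first under the free boundary law on a large square. Condition on the components of the $S_{\mathbf j}$ orthogonal to $e$, and hence on $w_{\mathbf j}=|S_{\mathbf j}\cdot e|$. The signs of the $S_{\mathbf j}\cdot e$ then form an Ising model with couplings $\beta w_{\mathbf i}w_{\mathbf j}\ge0$ and no external field. By the Edwards–Sokal coupling [6], we may condition further on a partition of the sites into clusters $Q$, so that the signs are constant on clusters and the cluster signs $\epsilon_Q$ are independent and symmetric. Write $E^*$ for the resulting conditional expectation, and put $w(Q)=\sum_{\mathbf j\in Q\cap B}w_{\mathbf j}$.

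Since $\Delta$ is odd in the signs, $E^*\Delta=0$. Changing $\epsilon_Q$ alters $\Delta$ by at most $Cw(Q)/n$. The bounded differences inequality and Jensen's inequality give

$$E^*\Delta^4\le\frac C{n^4}\Big(\sum_Qw(Q)^2\Big)^2\le\frac C{n^4}E^*\Big(\sum_Q\epsilon_Qw(Q)\Big)^4=\frac C{n^4}E^*\Big(\sum_{\mathbf j\in B}S_{\mathbf j}\cdot e\Big)^4.$$

Take expectations and let the square increase to $Z^2$. By Lemma 2.3(ii) and (iii),

$$\|\Delta\|_4\le\frac Cn\Big\|\sum_{\mathbf j\in B}\cos\theta_{\mathbf j}\Big\|_2\le C\sigma_{\mathbf n}.$$

The last step uses the nonnegativity of the correlations and the covering of $B$ by four translates of $I_{\mathbf n}$. Since $\int_0^1G_{\mathbf n}(u)\,du=1$, integration over $u$ completes the proof of (4.2).

If $k\sigma_{\mathbf n}^2\to0$, then $D_{\mathbf n}\to0$ in probability by (4.2). If $k\sigma_{\mathbf n}^2$ stays away from zero along a subsequence, then $n^{-1/2}=o(\sigma_{\mathbf n})$ along it. By (4.2) and the Paley–Zygmund inequality, eventually

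$$P_0\{|D_{\mathbf n}|\ge k^{1/2}\sigma_{\mathbf n}/4\}\ge c$$

along that subsequence. Theorem 4.1 and Lemma 2.3(i) give all the assertions. ∎

McBryan and Spencer [16] showed that, for each $\beta$, $E_0\cos(\theta_{\mathbf i}-\theta_{\mathbf j})$ decays at least like a negative power of the distance. So the normal limit does hold for $k=\lceil n^a\rceil$ with $a>0$ small enough. The admissible range of $a$ shrinks to zero as $\beta\to\infty$.

## 5. ESTIMATING CONDITIONAL DENSITIES

Let $W'$ be a fixed nonempty finite set of nonzero sites, and let $W=W'\cup\{\mathbf 0\}$. Suppose that $W'$ is a Markov neighborhood, that is, $A\subset W$ whenever $\mathbf 0\in A$ and $U_A\ne0$. The conditional density of $X_{\mathbf i}$ given all other sites is then a function $p(\cdot\mid Y'_{\mathbf i})$ of the neighboring values. The estimator proposed in formula (5.2) of [19], with the same $k$ in both factors, is

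$$p_{\mathbf n}(x\mid v)=\frac{g_{\mathbf n}(x,v)}{g'_{\mathbf n}(v)}.$$

**THEOREM 5.1.** *Let Assumption 2 hold with $y=(x,v)$. Then*

$$k^{1/2}\Big(\frac{p_{\mathbf n}(x\mid v)}{p(x\mid v)}-1\Big)\xrightarrow{\mathscr L}N(0,2).$$

*The distribution functions converge uniformly over all fields, stationary or not, that have Markov neighborhood $W'$ and satisfy Assumption 1 with given $R,K,\rho$.*

*Proof.* The vector $Y'_{\mathbf i}$ and the $\sigma$-field $\mathcal F_{\mathbf i}$ together account for all sites other than $\mathbf i$. Hence $\gamma_{\mathbf i}(x,v)=p(x\mid v)\gamma'_{\mathbf i}(v)$, and so $G_{\mathbf n}=p(x\mid v)G'_{\mathbf n}$ exactly. It follows that

$$\frac{p_{\mathbf n}(x\mid v)}{p(x\mid v)}=\frac{1+k^{-1/2}A_{\mathbf n}}{1+k^{-1/2}A'_{\mathbf n}}.$$

By Theorem 2.1, $(A_{\mathbf n},A'_{\mathbf n})$ tends in law to a pair of independent standard normal variables. This holds along any sequence of fields in the class, which gives the uniformity. ∎

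**EXAMPLE 5.1.** Take the rotator family with four neighbors, $x\in(0,1)$, $v=(x,x,x,x)$ and $k=\lceil n^{1/4}\rceil$. For each fixed $\beta$, the interval with endpoints

$$p_{\mathbf n}(x\mid v)\{1\pm1.96\,(2/k)^{1/2}\}$$

has length of order $n^{-1/8}$ and asymptotic coverage 95%, uniformly in $h$ and $\omega$. Yet for any $\varepsilon>0$ and large $\beta$, Theorem 3.1 shows that neither of the two densities in the ratio can be estimated uniformly to within $n^{-\varepsilon}$ by any method.

## APPENDIX

*Proof of Lemma 2.1.* We recall the argument of [11, 17]. Let $\theta$ and $\theta'$ be independent with the two laws. It suffices to show that $\cos(b\cdot\theta)-\cos(b\cdot\theta'-\phi)$ has nonnegative mean for every $\phi$.

The substitution $\theta=u-v$, $\theta'=u+v$ preserves Haar measure. With $c_r(u)=\cos(a_r\cdot u-\phi_r/2)$ and $s_r(u)=\sin(a_r\cdot u-\phi_r/2)$, the two exponents add up to

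$$\sum_r\{(J_r+J_r')c_r(u)c_r(v)+(J_r-J_r')s_r(u)s_r(v)\}.$$

The difference of cosines becomes $2\sin(b\cdot u-\phi/2)\sin(b\cdot v-\phi/2)$. Expanding the exponential expresses the mean as a series of terms $(\int F(u)\,du)^2$, with $F$ real and nonnegative coefficients. ∎

*Proof of Lemma 2.2.* Let $b$ be supported in $\Lambda$, and let $e_\Lambda(b)$ be the mean of $\cos(b\cdot\theta)$ with zero boundary values. Changing the boundary values only introduces phases $\phi_r$. So Lemma 2.1 gives $|Ee^{ib\cdot\theta}|\le e_\Lambda(b)$ under every boundary condition.

By conditioning, $e_\Lambda(b)$ decreases as $\Lambda$ increases. Its limit $e(b)\ge0$ does not depend on how $\Lambda$ exhausts $Z^2$. The means of the sines vanish by symmetry. This proves weak convergence and the invariance properties. The limit is Gibbs because the potential is continuous and has finite range.

Every Gibbs law $Q$ for this potential satisfies $|E_Qe^{ib\cdot\theta}|\le e(b)$. If $P_h$ is a proper mixture of two Gibbs laws, both must therefore have $Ee^{ib\cdot\theta}=e(b)$ for all $b$, and both equal $P_h$. Thus $P_h$ is extreme, which is equivalent to triviality of its tail (Georgii [10, Theorem 7.7]).

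Finally, take $W=\{\mathbf 0\}$ and let $\mathcal T_t$ be generated by the sites with $|\mathbf j|\ge t\ge1$. Then

$$\alpha_{1,\infty}(t)\le\int_0^1E_h\big|E_h(\gamma_{\mathbf 0}(u)\mid\mathcal T_t)-f(u)\big|\,du,$$

which tends to zero by backward martingale convergence and (2.3). ∎

*Proof of Theorem 2.1.* All constants below depend on the field only through $R,K,\rho$. We drop the index $\mathbf n$ and put $\kappa=k/n$. Choose $b\ge2$ so that all $\gamma_{\mathbf i}$ and $\gamma'_{\mathbf i}$ take values in $[2/b,b/2]$. For $0\le t\le b$, let $B(t)$ be the closed ball about $y$ of volume $t\kappa$. Define

$$M(t)=\sum_{\mathbf i\in J}1\{Y_{\mathbf i}\in B(t)\},$$

$$\xi_{\mathbf i}(t)=1\{Y_{\mathbf i}\in B(t)\}-P\{Y_{\mathbf i}\in B(t)\mid\mathcal F_{\mathbf i}\},\qquad Z(t)=k^{-1/2}\sum_{\mathbf i\in J}\xi_{\mathbf i}(t).$$

Define the primed versions in the same way. All the balls have radius at most $r=C\kappa^{1/(md)}$, and eventually they lie inside their cubes. Assumption 2 gives $k^{1/2}r^\rho\to0$. Hence, by (2.3),

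$$M(t)=ktG+k^{1/2}Z(t)+o(k^{1/2}),\tag{A.1}$$

where the remainder has a nonrandom bound, uniform in $t$. The same holds with primes. Steps 1 and 2 also apply to both versions.

*Step 1: equicontinuity.* We use Besag's coding device [1]. Let $q$ be an integer exceeding $R+\operatorname{diam}W$, and split $J$ into its $q^N$ residue classes modulo $q$. Fix one class and condition on all sites outside the union of its windows. These windows are more than $R$ apart, so the $Y_{\mathbf i}$ of the class are conditionally independent with densities $\gamma_{\mathbf i}$.

Fix $[t_0,t_0+\delta]\subset[0,b]$, and let $M_0$ count the $Y_{\mathbf i}$ of the class that lie in $B(t_0+\delta)\setminus B(t_0)$. Symmetrize with independent signs $\epsilon_{\mathbf i}$. Given the observations, the sums $\sum\epsilon_{\mathbf i}1\{Y_{\mathbf i}\in B(t)\setminus B(t_0)\}$ are partial sums of a simple random walk of length $M_0$. By Doob's inequality, the fourth moment of their maximum modulus is at most $CM_0^2$. Conditional independence and (2.3) give $EM_0^2\le C(\delta^2k^2+\delta k)$. Adding the classes, we obtain

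$$E\sup_{t_0\le t\le t_0+\delta}|Z(t)-Z(t_0)|^4\le C(\delta^2+\delta/k).$$

Since $Z(0)=0$ almost surely, $\sup_t|Z(t)|$ is bounded in $L^4$. Covering $[0,b]$ by $O(1/\delta)$ intervals gives

$$E\sup_{|t-u|\le\delta}|Z(t)-Z(u)|^4\le C(\delta+1/k).\tag{A.2}$$

*Step 2: the random radius.* For $\mathbf i\ne\mathbf j$, the difference $\|Y_{\mathbf i}-y\|^2-\|Y_{\mathbf j}-y\|^2$ is a nonzero polynomial in variables having a joint density. So there are almost surely no ties.

The $k$-NN ball has volume $\hat t\kappa$, where $\hat t=1/g_{\mathbf n}(y)$. By (A.1), with probability tending to one, $M(1/b)<k<M(b)$. On this event $\hat t\in[1/b,b]$ and $M(\hat t)=k$, so that

$$k^{1/2}(1-\hat tG)=Z(\hat t)+o(1).$$

It follows that $\hat t-1/G\to0$ in probability. By (A.2),

$$A=Z(1/G)+o_P(1),\qquad A'=Z'(1/G')+o_P(1).\tag{A.3}$$

*Step 3: fixed radii.* We use Stein's method in the manner of [2, 4]. Fix $t,t'\in[1/b,b]$ and put

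$$\zeta_{\mathbf i}=k^{-1/2}\{\lambda\xi_{\mathbf i}(t)+\lambda'\xi'_{\mathbf i}(t')\},\qquad\Xi=\sum_{\mathbf i\in J}\zeta_{\mathbf i},\qquad V=\lambda^2tG+\lambda'^2t'G'.$$

Let $\Psi$ be a function of $(G,G')$, bounded by 1, with Lipschitz constant $O(k^{1/2})$. We show that

$$E\Psi(e^{i\Xi}-e^{-V/2})\to0.\tag{A.4}$$

Consider two different members of the family of events $\{Y_{\mathbf i}\in B(t)\}$, $\{Y'_{\mathbf j}\in B'(t')\}$. They involve different sets of sites. So one of them confines to a ball of radius $r$ a variable that the other does not involve. Given all other sites, this has probability at most $Cr^d$. The intersection therefore has probability at most $C\kappa r^d$.

The subtracted conditional probabilities are at most $C\kappa$, and $\kappa\le Cr^d$. Consequently $E|\xi_{\mathbf i}(t)\xi'_{\mathbf i}(t')|\le C\kappa r^d$, and

$$|\zeta_{\mathbf i}|\le Ck^{-1/2},\qquad E|\zeta_{\mathbf i}|\le C\kappa k^{-1/2},\qquad E|\zeta_{\mathbf i}\zeta_{\mathbf j}|\le Cr^d/n\quad(\mathbf i\ne\mathbf j).\tag{A.5}$$

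Also $E|\xi_{\mathbf i}(t)^2-1\{Y_{\mathbf i}\in B(t)\}|\le C\kappa^2$, and likewise with primes. Thus $\sum\zeta_{\mathbf i}^2$ differs from $\{\lambda^2M(t)+\lambda'^2M'(t')\}/k$ by $o(1)$ in $L^1$. By (A.1) and Step 1,

$$E\Big|\sum_{\mathbf i\in J}\zeta_{\mathbf i}^2-V\Big|\to0.\tag{A.6}$$

For $0\le s\le1$, let $\Psi_s=\Psi e^{-(1-s^2)V/2}$ and $F(s)=E\Psi_se^{is\Xi}$. The left side of (A.4) is $F(1)-F(0)$, and

$$\frac{dF}{ds}=E\Psi_se^{is\Xi}(i\Xi+sV).\tag{A.7}$$

If $|\mathbf j-\mathbf i|\ge q$, then $\zeta_{\mathbf j}$, $\gamma_{\mathbf j}$ and $\gamma'_{\mathbf j}$ are $\mathcal F_{\mathbf i}$-measurable. Let $\Delta_{\mathbf i}$ be the sum of the $\zeta_{\mathbf j}$ with $\mathbf j\in J$ and $|\mathbf j-\mathbf i|<q$. For these $\mathbf j$, replace $\gamma_{\mathbf j}(y)$ and $\gamma'_{\mathbf j}(y')$ by 1 in the definitions of $G$ and $G'$. This makes $\Psi_s$ measurable with respect to $\mathcal F_{\mathbf i}$ and changes it by at most $Ck^{1/2}/n$. Since $E(\zeta_{\mathbf i}\mid\mathcal F_{\mathbf i})=0$, (A.5) gives

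$$\sum_{\mathbf i\in J}\big|E\zeta_{\mathbf i}\Psi_se^{is(\Xi-\Delta_{\mathbf i})}\big|\le C\kappa\to0.$$

Furthermore,

$$1-e^{-is\Delta_{\mathbf i}}=is\zeta_{\mathbf i}+O\big(\zeta_{\mathbf i}^2+|\Delta_{\mathbf i}-\zeta_{\mathbf i}|\big).$$

After multiplication by $\zeta_{\mathbf i}$ and summation, the remainders have total $L^1$ norm $O(k^{-1/2}+r^d)$, by (A.5). Using (A.6), we obtain, uniformly in $s$,

$$E\Psi_se^{is\Xi}\,\Xi=\sum_{\mathbf i\in J}E\Psi_se^{is\Xi}\zeta_{\mathbf i}(1-e^{-is\Delta_{\mathbf i}})+o(1)=is\,E\Psi_se^{is\Xi}V+o(1).$$

So (A.7) tends to zero uniformly in $s$, and (A.4) follows.

*Step 4: conclusion.* Fix $\delta>0$. Take a finite Lipschitz partition of unity $\{\chi_l\}$ on $[2/b,b/2]^2$ whose supports have diameter at most $\delta$. Choose $(1/t_l,1/t_l')$ in the support of $\chi_l$, and apply (A.4) with $(t,t')=(t_l,t_l')$ and $\Psi=\psi(G)\chi_l(G,G')$.

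Where $\chi_l(G,G')\ne0$, we have $V=\lambda^2+\lambda'^2+O(\delta)$ and $|t_l-1/G|+|t_l'-1/G'|\le C\delta$. Sum over $l$ and use (A.2) and (A.3). The modulus of the expectation in Theorem 2.1 then has upper limit $O(\delta^{1/4})$. Since $\delta$ is arbitrary, the proof is complete. ∎
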